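\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\wX}{\widehat X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\title{Limits of Convexification for Noisy Matrix Completion under Sparse Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider estimating an $n_1\times n_2$ matrix $DA$, where $D$ has $r$ columns and $A$ is sparse, from $m$ noisy entries. Soni, Jain, Haupt and Gonella showed that a combinatorial estimator has per-element error of order $(n_1r+\|A\|_0)/m$, up to a logarithm, and asked about a convex counterpart. We prove that no penalty expressible by a semidefinite program of polynomial, or even stretched-exponential, size reproduces their guarantee. The result uses no complexity assumption and allows clairvoyant tuning. For Gaussian denoising with $n_1\le n_2\le n_1^2/r^4$, up to logarithms, no polynomial-size program improves on the nuclear norm by more than a constant, even if each column of $A$ has a single nonzero entry. We also determine the Gaussian complexity of the best semidefinite relaxation of the model. When $n_2$ lies between $n_1^t$ and $n_1^{t+1}$, outside an explicit transition window, it requires $r^{1/t}$ observations per column, where $\log r$ suffice statistically. The main tool is a general inequality that converts a lower bound against low-degree polynomials into a lower bound against every semidefinite program of a given size.
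\end{abstract}

\begin{IEEEkeywords}
Matrix completion, dictionary learning, convex regularization, semidefinite extension complexity.
\end{IEEEkeywords}

\section{Introduction}

Matrix completion asks for an estimate of $X^*\in\R^{n_1\times n_2}$ from noisy observations of about $m$ of its entries. If $X^*$ is bounded and has rank $r$, nuclear norm penalization attains per-element squared error of order $(n_1+n_2)r/m$, up to a logarithm \cite{KLT}. Dictionary learning and subspace clustering provide more structure: $X^*=DA$ with $A$ sparse. For these \emph{sparse factor models}, Soni, Jain, Haupt and Gonella \cite{SJHG} proved that an $\ell_0$-penalized likelihood estimator has error
\begin{equation}\label{eq:source}
O\left(\frac{n_1r+\|A\|_0}{m}\,\log(n_1\vee n_2)\right)
\end{equation}
under Gaussian, Laplace, Poisson and one-bit observations. For wide matrices this improves on the low-rank rate by almost a factor of $r$.

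Their estimator searches an exponentially large set, and they left its convexification open \cite[Sec.~V-B]{SJHG}. Three kinds of convex penalty are available.
\begin{itemize}
\item \textbf{The nuclear norm} is a small semidefinite program (SDP), but ignores the sparsity of $A$.
\item \textbf{Atomic norms} built from sparse rank-one matrices \cite{CRPW,ROV} use the sparsity, but lead to NP-hard problems. Earlier convex formulations appear in \cite{BMP}.
\item \textbf{Sum-of-squares relaxations} lie in between. Those of Hazan and Ma \cite{HM} use about $r^{1/p}$ entries per column when there are $n_1^{O(p)}$ columns.
\end{itemize}
The failure of any one candidate leaves open that a better SDP exists. This paper treats all of them at once.

\subsection{Our Contributions}

Our main result is a risk lower bound for every penalty that has a semidefinite description of size $s$. The description need not be symmetric or efficiently constructible. In a polynomial range of dimensions the bound matches the risk of the nuclear norm. At every polynomial aspect ratio it exceeds the term $\|A\|_0/m$ of \eqref{eq:source} by a power of $n_1$, even for $s=\exp(n_1^{1/12})$. We then give matching upper and lower bounds for the sampled Gaussian complexity of semidefinite relaxations of the model.

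Both lower bounds follow from Lemma~\ref{lem:main}, which is not specific to sparse factors. Suppose that points of a convex set can be planted in Gaussian noise without being detected by polynomials of degree $O(\log^3 s)$. The lemma shows that every relaxation of size $s$ then fits \emph{pure} noise almost as well as the planted points fit theirs.

\subsection{Connections with Existing Works}

The rate \eqref{eq:source} is minimax optimal up to logarithms in the regimes of \cite{SH}. Efficient nonconvex methods are known under generative assumptions \cite{NSH}. Low-degree barriers for clustering with missing entries were obtained in \cite{Even}.

Earlier negative results on convex regularization concern particular families. These include combinations of individual norms \cite{OJFEH}, sums of nuclear norms \cite{MHWG} and coordinate-separable penalties \cite{ZWJ}. Optimal regularizers are studied without a size constraint in \cite{TGV}. Trade-offs between the size and the risk of a relaxation were proposed in \cite{CJ}, and linked to refutation in \cite{BM}.

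Lee, Raghavendra and Steurer \cite{LRS} proved size lower bounds for general SDPs on worst-case objectives. For random objectives, general bounds are known for linear programs \cite{BCR}. For the sum-of-squares hierarchy they are proved by problem-specific analyses, as in \cite{BHKKMP,PR}. We know of no earlier bound on the risk of all semidefinite penalties of a given size.

Our candidate solution to the SDP is the \emph{pseudo-calibration} of \cite{BHKKMP}. That low-degree hardness should imply sum-of-squares hardness was proposed in \cite{HKPRSS}; see also \cite{KWB}. The difficulty in that program is to prove positive semidefiniteness. Our new step, Lemma~\ref{lem:pos}, does so by showing that each small amount of added noise halves the negative part. We also borrow quiet planting as a route to hardness of certification \cite{BKW}, limited independence as a source of hard instances \cite{KMOW}, and rescaling of semidefinite lifts \cite{BDP}.

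\subsection{Outline}

Section~\ref{sec:prob} states the general result and Section~\ref{sec:noise} specializes it to four noise models. Section~\ref{sec:relax} treats relaxations of the model. Section~\ref{sec:disc} discusses other models and the limits of our results. Proofs are in the appendix.

\subsection{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change between occurrences. In a hypothesis, $C$ is sufficiently large. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $G$ is a standard Gaussian vector.

A set $K\subseteq\R^N$ has a \emph{lift of size $s$} if
\begin{equation}\label{eq:lift}
K=\Big\{x:\ M_0+\sum_i x_iM_i+\sum_j y_jM'_j\succeq0\ \text{ for some }y\Big\}
\end{equation}
for real symmetric $s\times s$ matrices. Sizes add under intersection and do not increase under coordinate projection. A linear inequality has size $1$ and a Euclidean ball has size $N+1$. We write $h_K(g)=\sup_{x\in K}\langle g,x\rangle$, and $w(K)=\E h_K(G)$ for the Gaussian width.

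The $L^p$ norms $\|\cdot\|_p$ refer to Gaussian measure. A random vector $G'$ is \emph{$(q,\kappa)$-quiet} if $|\E p(G')|\le\kappa\|p\|_2$ for every polynomial $p$ of degree at most $q$. Necessarily $\kappa\ge1$.

The Ornstein--Uhlenbeck semigroup is
\[
T_\tau p(g)=\E\, p\big(e^{-\tau}g+\sqrt{1-e^{-2\tau}}\,G\big).
\]
It is self-adjoint and multiplies Hermite polynomials of degree $k$ by $e^{-\tau k}$, which also defines it for complex $\tau$. We use two standard facts.
\begin{itemize}
\item For $i\ge2$ and $e^{2\tau}\ge i-1$, $\|T_\tau p\|_i\le\|p\|_2$ (hypercontractivity \cite{Janson}).
\item On complex $L^4$, $T_z$ is an analytic semigroup of contractions in the sector $|\arg z|<\pi/3$ \cite{Epp}.
\end{itemize}
The concentration inequalities we use are all in \cite{BLM}.

\section{Problem Statement, Approach, and a General Lower Bound}\label{sec:prob}

Let $n_1,n_2\ge3$ and $N=n_1n_2$. Each location belongs to the sample set $\cS$ independently with probability $\gamma=m/N$. Given $\cS$, we observe independent variables $Y_{ij}\sim p_{X^*_{ij}}$ for $(i,j)\in\cS$.

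Fix a center $x_0$ and an amplitude $\theta>0$. Let $\cX_r$ be the set of matrices with entries in $\{x_0-\theta,x_0+\theta\}$ and at most $r$ distinct columns. Each is a product $DA$ with $\|D\|_{\max}\le1$ and one nonzero entry per column of $A$. Hence lower bounds over $\cX_r$ apply to the model of \cite{SJHG} whenever one nonzero per column is allowed. For $n_2\ge n_1r$, the bound \eqref{eq:source} on this class is $O(n_2\log(n_2)/m)$.

Let $I$ be a closed interval containing $x_0\pm\theta$. Let $\ell(y,x)$ be a loss that is differentiable in $x\in I$, such as the negative log-likelihood. For each $x\in\{x_0\pm\theta\}$ and $Y\sim p_x$, we assume that there are constants $a,v,b>0$ such that:
\begin{itemize}
\item[(A1)] The score $\xi=-\ell'(Y,x)$ satisfies $\E\xi=0$, $\E|\xi|\ge a$ and $\E e^{|\xi|/v}\le2$.
\item[(A2)] $|\ell'(Y,x')-\ell'(Y,x)|\le B(Y)|x'-x|$ for all $x'\in I$, where $\E e^{B(Y)/b}\le2$.
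\end{itemize}

A \emph{penalty of size $s$} is a function $f:\R^{n_1\times n_2}\to\R\cup\{\infty\}$ whose sublevel sets all have lifts of size $s$. It may depend on $\cS$ and on all problem parameters, but not on the observed values. An estimator $\wX$ is \emph{on the path of $f$} if $f(\wX)<\infty$ and
\begin{equation}\label{eq:path}
\wX\in\arg\min\Big\{\sum_{(i,j)\in\cS}\ell(Y_{ij},X_{ij}):\ X\in I^{n_1\times n_2},\ f(X)\le f(\wX)\Big\}.
\end{equation}
This covers minimizing the loss plus $\lambda f$, and minimizing the loss subject to $f\le\lambda$. The parameter $\lambda$ may be any measurable function of the data and of $X^*$.

The strength of our bounds is measured by a number $L\ge2$. We call $L$ \emph{admissible} if, for some integer $t\ge1$,
\begin{equation}\label{eq:adm}
2L^t\le r,\qquad L\le m/n_2,\qquad C L^2\,n_2^{1/(t+1)}\log^3(sN)\le n_1 .
\end{equation}

\begin{thm}\label{thm:main}
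Assume (A1), (A2) and $n_2\ge C(v/a)^2\log^3N$, and let $L$ be admissible. For every penalty of size $s$ and every estimator on its path, there is an $X^*\in\cX_r$ with
\begin{equation}\label{eq:main}
\frac{\E\|(\wX-X^*)_\cS\|^2}{m}\ \ge\ \frac{c}{\log^3N}\left(\frac{a\theta}{v+b\theta}\right)^2\frac{n_2L}{m}.
\end{equation}
\end{thm}

The size $s$ enters only through admissibility. Thus enlarging the program has no effect on the bound until $\log s$ reaches a power of $n_1$. The hard matrices have centered rank at most $L$, so \eqref{eq:main} says that a small SDP exploits their rank and essentially nothing else.

The error in \eqref{eq:main} is measured on the observed entries. The error $\E\|\wX-X^*\|^2/N$ used in \eqref{eq:source} is at least $\gamma$ times as large. The same bound therefore holds for it whenever a constant fraction of the entries is observed. Section~\ref{sec:relax} addresses the unobserved entries for small $\gamma$.

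\section{Implications for Specific Noise Models}\label{sec:noise}

\subsection{Additive Gaussian Noise}

Let $Y_{ij}=X^*_{ij}+\sigma G_{ij}$, with squared loss and $I=\R$. Here the logarithms in \eqref{eq:main} can be removed.

\begin{cor}[Gaussian Noise]\label{cor:gauss}
Let $L$ be admissible and $n_2\ge C$. Every estimator on the path of a penalty of size $s$ satisfies, for some $X^*\in\cX_r$,
\[
\frac{\E\|(\wX-X^*)_\cS\|^2}{m}\ \ge\ c\,(\sigma\wedge\theta)^2\,\frac{n_2L}{m}.
\]
\end{cor}

\begin{cor}[Optimality of the Nuclear Norm]\label{cor:nuc}
Let $m=N$, $\theta\ge\sigma$, $r\ge4$ and $s\ge n_1+n_2+1$, and suppose that
\[
n_1\le n_2\le \frac{n_1^2}{Cr^4\log^6(sN)}.
\]
The least worst-case value of $\E\|\wX-X^*\|^2/N$ on $\cX_r$, over all penalties of size $s$ and estimators on their paths, is of order $\sigma^2r/n_1$. The nuclear norm attains it.
\end{cor}

For example, take $\theta=\sigma=1$, $n_1=n$, $r=n^{1/6}$ and $n_2=n^{7/6}$. Then \eqref{eq:source} is $O(\log(n)/n)$. Every penalty of size at most $\exp(cn^{1/36})$ has risk at least $cn^{-5/6}$.

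The matrices that prove Corollary~\ref{cor:nuc} are not hard to denoise by other means. Their distinct columns are at squared distance at least $\theta^2n_1$. For $\theta=\sigma$, link two columns of $Y$ when their squared distance is at most $2.5\sigma^2n_1$. This finds the true groups with probability at least $1-2n_2^2e^{-cn_1}$. Averaging within groups then gives per-element error $O(\sigma^2r/n_2)$. On this family, an elementary polynomial-time method beats every small semidefinite penalty by a polynomial factor.

\subsection{Laplace, Poisson and One-bit Observations}

Conditions (A1) and (A2) hold in the following models.
\begin{itemize}
\item \emph{Laplace noise} with parameter $\tau$, fitted with the loss $(y-x)^2/2$. Take $a=1/\tau$, $v=2/\tau$ and $b=2$.
\item \emph{Poisson observations} with the likelihood loss and $I=[X_{\min},X_{\max}]\subset(0,\infty)$. Here $\xi=Y/x-1$ and $B(Y)=Y/X_{\min}^2$, both with exponential tails.
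\item \emph{One-bit observations} with the likelihood loss, compact $I$, and a $C^2$ link satisfying $0<\Phi<1$ and $\Phi'>0$. Here $\xi$ and $B$ are bounded and $\E|\xi|=2\Phi'(x)$. This includes the logit and probit links.
\end{itemize}

\begin{cor}[Polynomial Loss at Every Aspect Ratio]\label{cor:poly}
Fix one of these models or the Gaussian model, and fix $\alpha\ge1$ and $\beta>0$. Suppose that $n_1\le n_2\le n_1^\alpha$, $\min\{r,m/n_2\}\ge n_1^\beta$ and $s\le\exp(n_1^{1/12})$. For large $n_1$, every estimator on the path of a penalty of size $s$ satisfies, for some $X^*\in\cX_r$,
\[
\frac{\E\|(\wX-X^*)_\cS\|^2}{m}\ \ge\ n_1^{\epsilon}\,\frac{n_2}{m},\qquad \epsilon=\min\Big\{\frac19,\frac{\beta}{4\alpha}\Big\}.
\]
\end{cor}

\section{The Best Semidefinite Relaxation}\label{sec:relax}

Let $\cF_r$ consist of the products $DA$ in which $D$ has $r$ columns, $\|D\|_{\max}\le1$, and each column of $A$ has $\ell_1$ norm at most $1$. After rescaling, this contains the matrices with $k$-sparse bounded coefficients. The \emph{sampled Gaussian complexity} of a relaxation $K\supseteq\cF_r$ is
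\[
\cG_m(K)=\frac1m\,\E\sup_{X\in K}\sum_{(i,j)\in\cS}G_{ij}X_{ij}.
\]
This is the quantity that bounds, through symmetrization and contraction, the full-matrix error of fitting over a bounded set $K$. The convex hull of $\cF_r$ has at most $2^{n_1r}(2r)^{n_2}$ vertices. Its complexity is therefore $O(\sqrt{(n_1r+n_2\log(2r))/m})$.

We first define an explicit relaxation $K_t$, in the spirit of \cite{HM}. A matrix with columns $x_1,\dots,x_{n_2}$ belongs to $K_t$ if there are a symmetric matrix $\Sigma$ with diagonal entries at most $r$, and linear functionals $\widetilde\E_j$ on polynomials of degree at most $2t$ in $u\in\R^{n_1}$, such that
\begin{equation}\label{eq:Kt}
\widetilde\E_j1=1,\qquad \widetilde\E_ju=x_j,\qquad \widetilde\E_jp^2\ge0\ \ (\deg p\le t),\qquad \widetilde\E_j\big[u^{\otimes t}(u^{\otimes t})^\top\big]\preceq\Sigma .
\end{equation}
This is a lift of size at most $3n_2(n_1+1)^t$.

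\begin{thm}\label{thm:relax}
(a) Let $K\supseteq\cF_r$ have a lift of size $s$, let $L$ be admissible, and let $n_2\ge C$. Then
\[
\cG_m(K)\ge c\sqrt{n_2L/m}.
\]
Moreover, suppose that $X^*=0$ and the noise is Gaussian. With probability at least $1/2$, $K$ contains a matrix $X$ that has higher likelihood than $X^*$ and satisfies $\|X-X^*\|^2/N\ge c(\sigma\wedge1)^2n_2L/m$.

(b) We have $K_t\supseteq\cF_r$. If $n_2\ge n_1^t\log n_1$ and $m\ge n_2\log n_2$, then
\[
\cG_m(K_t)\le C_t\sqrt{n_2r^{1/t}/m},
\]
where $C_t$ depends only on $t$.
\end{thm}

The two parts match. Let $r\ge2^{t+1}$, $s\ge3n_2(n_1+1)^t$ and $m/n_2\ge\max\{r^{1/t},\log n_2\}$, and suppose that
\begin{equation}\label{eq:plateau}
n_1^t\log n_1\ \le\ n_2\ \le\ \left(\frac{n_1}{Cr^{2/t}\log^3(sN)}\right)^{t+1}.
\end{equation}
Then the least complexity of a relaxation of size $s$ is $\sqrt{n_2r^{1/t}/m}$, up to a constant depending on $t$. Each additional factor of $n_1$ in the number of columns moves the exponent of $r$ from $1/t$ to $1/(t+1)$. A larger program does not move it. In particular, the form of the trade-off in \cite{HM} cannot be avoided by other semidefinite relaxations of this class.

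\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Extensions to Other Data Models}

The argument applies to any structure for which a low-degree bound is available. We record two cases. In both, $N$ is the number of entries and $Y=X^*+\sigma G$ is fully observed.

\begin{cor}\label{cor:other}
Consider either of the following classes.
\begin{itemize}
\item[(i)] Rank-one tensors of order $p\ge3$ and side $n$, with $\mu=n^{p/2}/(C\log^3(sN))^{p/2-1}$.
\item[(ii)] Rank-one $n\times n$ matrices with $k$-sparse factors, where $k^2\le n$, with $\mu=k^2/(C\log^3(sN))$.
\end{itemize}
If $\mu\ge C$, every least squares estimator on the path of a penalty of size $s$ has $\E\|\wX-X^*\|^2\ge c(\sigma\wedge\theta)^2\mu$ for some $X^*$ in the class with $\|X^*\|=\theta\sqrt N$.
\end{cor}

These classes have only $O(pn)$ and $O(k)$ continuous parameters, and the bounds persist at arbitrarily high signal-to-noise ratio. For denoising, the barriers found in \cite{MHWG,OJFEH} for particular penalties thus have counterparts for every small SDP.

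\subsection{What Remains Open}

Theorem~\ref{thm:main} does not cover efficiently computable convex penalties that have no small lift, or programs that are not of the form \eqref{eq:path}. The Laplace likelihood itself fails (A2). For small $\gamma$, we do not bound the error of the exact minimizer on the unobserved entries alone. What Theorem~\ref{thm:relax}(a) rules out there is a guarantee for all points of the relaxation that fit the data as well as the truth. Finally, our bounds do not match in the windows between the ranges \eqref{eq:plateau}.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

The proof rests on the following general lemma, proved in Appendix~\ref{a:lemma}.

\begin{lem}\label{lem:main}
Let $K\subseteq\{x\in\R^N:\|x\|\le\rho\}$ have a lift of size $s$, and let $J\ge\log_2(28(s+1)^5N)$ be an integer. Let $(G',X)$ be a random pair in which $X$ takes finitely many values in $K$ and $G'$ is $(12J^3,\kappa)$-quiet. Then
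\[
w(K)\ \ge\ e^{-2}\,\E\langle G',X\rangle-2\kappa\rho .
\]
\end{lem}

We apply it to sets of size at most $s+6N$ and dimension at most $N$. Fix a suitable $J$ with $q=12J^3\le C\log^3(sN)$. Rounding $L$ down to a power of two changes only constants. By \eqref{eq:adm} we may then assume
\begin{equation}\label{eq:q}
8qL^2/n_1\le n_2^{-1/(t+1)} .
\end{equation}

\subsubsection{The Hard Matrices}

Split the rows into blocks $I_\beta$, indexed by $\beta\in\mathbb F_L$, each of size at least $n_1/(2L)$. For uniform $a_0\in\mathbb F_2$ and $a_1,\dots,a_t\in\mathbb F_L$, put
\[
\psi(\beta)=(-1)^{a_0+\mathrm{Tr}(a_1\beta+a_2\beta^3+\dots+a_t\beta^{2t-1})}.
\]
This is the dual BCH construction of \cite{ABI}. For $U\subseteq\mathbb F_L$, the mean of $\prod_{\beta\in U}\psi(\beta)$ is $0$ or $1$. Let $\mathcal U$ be the family of nonempty sets with mean $1$. For $U\in\mathcal U$, the power sums $\sum_{\beta\in U}\beta^k$ vanish for $k=0$ and odd $k<2t$. By squaring, they vanish for all $0\le k\le2t$. The Vandermonde determinant then gives $|U|\ge2t+2$.

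Take independent copies $\psi_1,\dots,\psi_{n_2}$ and independent uniform signs $\varepsilon_i$. Set
\[
W_{ij}=\varepsilon_i\psi_j(\beta)\quad(i\in I_\beta),\qquad X^*=x_0+\theta W .
\]
There are at most $2L^t\le r$ distinct columns, so $X^*\in\cX_r$. For $t=1$, distinct columns differ on at least half of the blocks, which gives the separation used in Section~\ref{sec:noise}. Put $\mu=n_2L\le m$ and $\rho=\sqrt{10m}$.

\begin{lem}\label{lem:plant}
If $m\ge240$, then with probability at least $0.7$ the set $\cS$ is \emph{good} in the following sense. We have $|\cS|\le10m$, and there is a $(q,6)$-quiet vector $G'\in\R^\cS$, defined jointly with $W$, such that $\E[\langle G',W_\cS\rangle\mid W]\ge0.1\sqrt{m\mu}$.
\end{lem}

\begin{proof}
Let $S_{\beta j}$ be the set of observed rows of column $j$ in block $\beta$. Put
\[
z_{\beta j}(g,\varepsilon)=|S_{\beta j}|^{-1/2}\sum_{i\in S_{\beta j}}\varepsilon_ig_{ij},
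\]
with value $0$ if $S_{\beta j}$ is empty. Given $\cS$, $\varepsilon$ and the $\psi_j$, let $G'$ have density
\[
\prod_{\beta,j}\big(1+\psi_j(\beta)\sin z_{\beta j}(g,\varepsilon)\big)
\]
with respect to Gaussian measure. The factors are nonnegative and independent, with mean one.

\emph{Correlation.} A standard normal $Z$ has $\E Z\sin Z=e^{-1/2}$. Hence
\[
\E[\langle G',W_\cS\rangle\mid W]=e^{-1/2}\sum_{\beta,j}|S_{\beta j}|^{1/2}.
\]
Each $n=|S_{\beta j}|$ is binomial with mean $\bar n\ge m/(2\mu)\ge1/2$. H\"older's inequality gives $\E\sqrt n\ge\bar n^{3/2}(\E n^2)^{-1/2}\ge\sqrt{\bar n/3}$. Also $\mathrm{Var}\sqrt n\le\E(n-\bar n)^2/\bar n\le1$. So the sum of the $\mu$ square roots has mean at least $\sqrt{m\mu/6}$ and variance at most $\mu$. It exceeds $\sqrt{m\mu}/5$ except with probability $24/m\le0.1$. This gives the claimed correlation.

\emph{Quietness.} Averaging over the $\psi_j$ and $\varepsilon$, the density of $G'$ is $\sum_{V\subseteq[n_2]}\Lambda_V$, where
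\[
\Lambda_V=\E_\varepsilon\prod_{j\in V}\ \sum_{U\in\mathcal U}\ \prod_{\beta\in U}\sin z_{\beta j}(g,\varepsilon).
\]
The function $\Lambda_V$ depends only on the columns in $V$ and has mean zero in each of them. So these functions are mutually orthogonal, and $\Lambda_V$ is orthogonal to polynomials of degree less than $|V|$. Thus $G'$ is $(q,\kappa_\cS)$-quiet with $\kappa_\cS^2=\sum_{|V|\le q}\|\Lambda_V\|_2^2$.

Standard normals with correlation $x$ satisfy $\E\sin Z\sin Z'=k(x):=e^{-1}\sinh x$. The function $k$ is odd and $1$-Lipschitz on $[-1,1]$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Let $x_{\beta j}$ be the average of $\varepsilon_i\varepsilon'_i$ over $S_{\beta j}$, with value $0$ if this set is empty. Put $\zeta_\beta=\E_\cS k(x_{\beta j})$, which does not depend on $j$. Since the sets $S_{\beta j}$ are independent,
\[
\E_\cS\|\Lambda_V\|_2^2=\E\chi^{|V|},\qquad \chi=\sum_{U\in\mathcal U}\prod_{\beta\in U}\zeta_\beta .
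\]

The $\zeta_\beta$ are independent and symmetric. Flipping one sign $\varepsilon_i\varepsilon_i'$ changes $\zeta_\beta$ by at most
\[
2\,\E\big[\mathbf 1\{i\in S_{\beta j}\}/|S_{\beta j}|\big]\le2/|I_\beta|.
\]
McDiarmid's inequality gives $\Pr(|\zeta_\beta|>x)\le2e^{-x^2|I_\beta|/2}$, and hence $\E\zeta_\beta^{2i}\le2\,i!\,(2/|I_\beta|)^i$. These moments are at most those of a centered Gaussian with variance $8L/n_1$.

The polynomial $\chi$ has nonnegative coefficients. So $\E\chi^i\le\E\widetilde\chi^i$, where $\widetilde\chi$ is the same polynomial in those Gaussians. For $2\le i\le q$, hypercontractivity and \eqref{eq:q} give
\[
\|\widetilde\chi\|_i^2\le\sum_{U\in\mathcal U}\Big(\frac{8qL}{n_1}\Big)^{|U|}\le\sum_{u\ge2t+2}\frac1{u!}\Big(\frac{8qL^2}{n_1}\Big)^{u}\le n_2^{-2}.
\]
Also $\E\chi=0$. Therefore $\E\kappa_\cS^2\le\sum_i\binom{n_2}{i}n_2^{-i}\le e$. By Markov's inequality, each of the events $\kappa_\cS>6$ and $|\cS|>10m$ has probability at most $0.1$.
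\end{proof}

\subsubsection{Small Lifts Have Large Width}

Fix a good $\cS$, and let $\mu\ge C$. Suppose that $K\subseteq\R^\cS$ lies in the ball of radius $\rho$, has a lift of size $s+6N$, and contains $W_\cS$ with probability at least $1/4$. We claim that
\begin{equation}\label{eq:width}
w(K)\ge c\sqrt{m\mu}.
\end{equation}
Fix $Z_0\in K$. Let $X=W_\cS$ when $W_\cS\in K$, and $X=Z_0$ otherwise. Quietness gives $\E\langle G',Z_0\rangle^2\le6\sqrt3\rho^2$. Hence $\E\langle G',X\rangle\ge\sqrt{m\mu}/40-4\rho$, and Lemma~\ref{lem:main} yields \eqref{eq:width}.

\subsubsection{An Accurate Estimator Gives a Lift of Small Width}

Keep $\cS$ fixed and good, and put
\[
\delta=c_0\,\frac{a\theta}{v+b\theta}\sqrt{\frac{\mu}{\log^3N}}
\]
for a small absolute constant $c_0$. Since $a\le v$ and $\mu\le m$, we have $\delta\le\theta\rho$. Let $\mathcal E$ be the event $\|(\wX-X^*)_\cS\|\le\delta$. Suppose, for a contradiction, that $\Pr(\mathcal E)>3/4$ under the joint law of $W$ and $Y_\cS$.

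Let $F$ be a median of $f(\wX)$, and define
\[
K=\big\{Z\in\R^\cS:\ \|Z\|\le\rho,\ \ \|x_0+\theta Z-X_\cS\|\le\delta\ \text{ for some }X\in I^{n_1\times n_2}\text{ with }f(X)\le F\big\}.
\]
This set has a lift of size $s+6N$. It contains $W_\cS$ on the event $\mathcal E\cap\{f(\wX)\le F\}$, which has probability greater than $1/4$. So \eqref{eq:width} holds.

Next consider the event $\mathcal E\cap\{f(\wX)\ge F\}$, which also has probability greater than $1/4$. Let $\xi,\widehat\xi\in\R^\cS$ be the negative gradients of the loss at $X^*$ and $\wX$. By (A2), $\|\widehat\xi-\xi\|\le\bar B\delta$ with $\bar B=\max_\cS B(Y_{ij})$.

Take $Z\in K$ and a corresponding $X$. Then $X$ is feasible in \eqref{eq:path}, and the feasible set is convex, so $\langle\widehat\xi,X_\cS-\wX_\cS\rangle\le0$. Moreover $X_\cS-\wX_\cS=\theta(Z-W_\cS)+E$ with $\|E\|\le2\delta$. It follows that
\[
\theta\langle\xi,Z-W_\cS\rangle\le2\delta\|\xi\|+\bar B\delta(2\theta\rho+2\delta).
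\]
Taking the supremum over $Z$, we obtain on this event
\begin{equation}\label{eq:upper}
h_K(\xi)\le\langle\xi,W_\cS\rangle+2\delta\|\xi\|/\theta+4\bar B\delta\rho .
\end{equation}

\subsubsection{Putting the Pieces Together}

Condition on $W$, so that the coordinates $\xi_e$ are independent. We first compare $\xi$ with Gaussian noise. Given $\xi$, draw independent signs $\eta_e$ with conditional means
\[
\frac{a}{2\E|\xi_e|}\big(\sgn\xi_e-\E\sgn\xi_e\big)\in[-1,1].
\]
Then $\eta$ is uniform and $\E[\xi\mid\eta]=a\eta/2$. Jensen's inequality and the contraction principle give
\[
\E h_K(\xi)\ge\frac a2\,\E h_K(\eta)\ge\frac{a\,w(K)}{2\,\E\|G\|_\infty}\ge ca\sqrt{\frac{m\mu}{\log N}} .
\]
Let $\xi'$ be an independent copy of $\xi$. Applying the Efron--Stein inequality at a maximizer in the closure of $K$ gives
\[
\mathrm{Var}\,h_K(\xi)\le\rho^2\,\E\max_e(\xi_e-\xi'_e)^2\le Cmv^2\log^2N.
\]
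Hence each of the following holds with probability at least $0.95$:
\begin{gather*}
h_K(\xi)\ge ca\sqrt{m\mu/\log N}-Cv\sqrt m\log N,\qquad \langle\xi,W_\cS\rangle\le Cv\sqrt m,\\
\|\xi\|\le Cv\sqrt m,\qquad \bar B\le Cb\log N .
\end{gather*}
With positive probability all four hold together with \eqref{eq:upper}. Therefore
\[
ca\sqrt{\mu/\log N}\le Cv\log N+C\delta\,(v/\theta+b\log N).
\]
This is false when $\mu\ge C(v/a)^2\log^3N$ and $c_0$ is small. So $\Pr(\mathcal E^c\mid\cS)\ge1/4$ for every good $\cS$, and $\E\|(\wX-X^*)_\cS\|^2\ge0.7\,\delta^2/4$. Since $W$ is independent of $\cS$, some fixed value of $W$ satisfies the same bound. \hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:gauss}--\ref{cor:poly} and \ref{cor:other}}

\emph{Corollary~\ref{cor:gauss}.} Repeat the preceding proof with $\delta=c_0(\sigma\wedge\theta)\sqrt\mu$. With the loss $(y-x)^2/2$, we have $\xi=\sigma G$ and $\bar B=1$. Thus $\E h_K(\xi)=\sigma w(K)$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,h_K(\xi)\le\sigma^2\rho^2$. The final inequality becomes $c\sigma\sqrt\mu\le C\sigma+C\delta(\sigma/\theta+1)$. This is false for $\mu\ge C$ and small $c_0$.

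\emph{Corollary~\ref{cor:nuc}.} For the lower bound, take $t=1$ and $L=r/2$ in Corollary~\ref{cor:gauss}. Nuclear norm balls have lifts of size $n_1+n_2+1$. With $\lambda$ a suitable constant multiple of $\sigma\|G\|_{\rm op}$, nuclear norm denoising of a rank-$r$ matrix has squared error $O(\lambda^2r)$ \cite{KLT}. Its expectation is $O(\sigma^2n_2r)$.

\emph{Corollary~\ref{cor:poly}.} Take $t=\lceil2\alpha\rceil\le3\alpha$. Then $n_2^{1/(t+1)}\le n_1^{1/2}$, and $\log^3(sN)\le8n_1^{1/4}$ for large $n_1$. So $L=c\min\{n_1^{1/8},n_1^{\beta/(3\alpha)}\}$ is admissible. The slack in $\epsilon$ absorbs the constants and logarithms in \eqref{eq:main}.

\emph{Corollary~\ref{cor:other}.} The proof of Corollary~\ref{cor:gauss} uses $W$ only through its finite support, the bound $\|W_\cS\|\le\rho$, and the vector $G'$ of Lemma~\ref{lem:plant}. Take $m=N$ and $\|W\|=\sqrt N$, and put $G'=G+\sqrt{\mu/N}\,W$. This has correlation $\sqrt{N\mu}$ with $W$. By \cite[Theorem~2.6]{KWB}, it is $(q,\kappa)$-quiet with
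\[
\kappa^2=\sum_{i=0}^q\frac{\mu^i}{i!}\,\E\Big(\frac{\langle W,W'\rangle}{N}\Big)^i,
\]
where $W'$ is an independent copy of $W$.

In case (i), let $W$ be a tensor product of $p$ independent uniform sign vectors. The $i$th moment is at most $(i/n)^{ip/2}$, so the $i$th term is at most $(e\mu q^{p/2-1}/n^{p/2})^i$.

In case (ii), let each of two independent factors have one uniformly placed random sign in each of $k$ disjoint groups of $k$ coordinates. Scale their outer product to norm $\sqrt N$. The inner product of two such factors is a sum of $k$ independent symmetric variables, each nonzero with probability $1/k$. Its $i$th moment is at most the number of partitions of $[i]$, hence at most $i^i$. So the $i$th term is at most $(e\mu q/k^2)^i$.

In both cases the $i$th term is at most $2^{-i}$, and $\kappa^2\le2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:relax}}

(a) Let $K'$ be the projection of $K\cap[-1,1]^N$ onto $\R^\cS$. It contains $0$ and every $W_\cS$. By \eqref{eq:width}, $w(K')\ge c\sqrt{m\mu}$ for good $\cS$. This proves the first claim.

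Let $\mathbf 1$ be the all-ones matrix, and fix a good $\cS$. The variables $h_{K'}(G)$ and $\langle G,\mathbf 1_\cS\rangle$ have variance at most $10m$. So with probability at least $0.9$, there is a $Z\in K\cap[-1,1]^N$ with $\langle G,(Z\pm\mathbf 1)_\cS\rangle\ge c\sqrt{m\mu}$ for both signs. Choose the sign with $\|Z\pm\mathbf 1\|^2\ge N$, and put
\[
X=\eta(Z\pm\mathbf 1),\qquad \eta=c_0(\sigma\wedge1)\sqrt{\mu/m}\le1/2.
\]
Then $X\in K$ by convexity, and $\|X\|^2/N\ge\eta^2$. For small $c_0$,
\[
\|Y_\cS-X_\cS\|^2-\|Y_\cS\|^2\le40\eta^2m-2c\sigma\eta\sqrt{m\mu}<0 .
\]

(b) Let $DA\in\cF_r$, and let $d_k$ be the columns of $D$. Let $\widetilde\E_j$ be expectation under the law with mass $|A_{kj}|$ at $\sgn(A_{kj})d_k$ and the remaining mass at $0$. Then \eqref{eq:Kt} holds with $\Sigma=\sum_kd_k^{\otimes t}(d_k^{\otimes t})^\top$. So $K_t\supseteq\cF_r$.

Now let $X\in K_t$. Let $g_j$ be column $j$ of $G$ with its unobserved entries set to zero, and put $V_j=g_j^{\otimes t}$. The difference between $z^{2t}$ and any of its tangent lines is a nonnegative univariate polynomial, hence a sum of squares. So
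\[
\langle g_j,x_j\rangle^{2t}\le\widetilde\E_j\langle g_j,u\rangle^{2t}\le V_j^\top\Sigma V_j.
\]
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_j\langle g_j,x_j\rangle\le n_2^{1-1/(2t)}\Big\langle\Sigma,\sum_jV_jV_j^\top\Big\rangle^{1/(2t)} .
\end{equation}

Put $\bar m=m/n_2\ge\log n_2$. Since $\E e^{\|g_j\|^2/4}\le e^{\bar m}$, we have $\E\max_j\|V_j\|^2\le C_t\bar m^t$. Define
\[
\Gamma=\E V_1V_1^\top,\qquad \lambda=\log(n_1^t)\,\E\max_j\|V_j\|^2,\qquad H=n_2\Gamma+\lambda I .
\]
Independent positive semidefinite $n\times n$ matrices $P_j$, with $n\ge2$, satisfy \cite{Tropp}
\[
\E\Big\|\sum_j P_j\Big\|_{\rm op}\le2\Big\|\sum_j\E P_j\Big\|_{\rm op}+C\log(n)\,\E\max_j\|P_j\|_{\rm op}.
\]
Applied to $P_j=H^{-1/2}V_jV_j^\top H^{-1/2}$, this gives $\sum_jV_jV_j^\top\preceq\Theta H$ for a random $\Theta$ with $\E\Theta\le C$.

The entries of $\Gamma$ are nonnegative, and those of $\Sigma\succeq0$ are at most $r$ in magnitude. Hence
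\[
\langle\Sigma,H\rangle\le r\big(n_2\,\E\langle\mathbf 1,g_1\rangle^{2t}+\lambda n_1^t\big)\le C_t\,r\,n_2\bar m^t .
\]
Inserting this in \eqref{eq:holder} gives $m\,\cG_m(K_t)\le C_t\,n_2\sqrt{\bar m\,r^{1/t}}$, as claimed. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:main}}\label{a:lemma}

We construct a feasible point of the SDP as a function of pure noise. The construction is a low-degree projection of the planted solution. It satisfies the linear constraints automatically, and the work is to show that it is nearly positive semidefinite.

\subsubsection{Approximating Smoothed Functions by Polynomials}

Estimates of the following type appear in \cite{MN}. We include a proof.

\begin{lem}\label{lem:approx}
Let $|P|\le1$ and $0<\tau\le1$. For every integer $d\ge1$ there is a polynomial $Q$ of degree at most $d$ with $\|T_\tau P-Q\|_4\le e^{-d\tau^2/3}$.
\end{lem}

\begin{proof}
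Let $\Psi(z)$ be the class of $e^{dz^2/3}T_zP$ in the quotient of complex $L^4$ by the polynomials of degree at most $d$. It is continuous on the triangle with vertices $0$ and $1\pm i$, and analytic inside.

On the two slanted sides, $\mathrm{Re}\,z^2=0$ and $T_z$ is a contraction, so $\|\Psi(z)\|\le1$. On the third side, $\mathrm{Re}\,z=1$ and $\mathrm{Re}\,z^2\le1$. Let $P_{>d}$ be the part of $P$ of Hermite degree greater than $d$, and put $\tau_0=\frac12\log3<\frac23$. Hypercontractivity gives
\[
\|T_zP_{>d}\|_4\le\|T_{z-\tau_0}P_{>d}\|_2\le e^{-d/3},
\]
so again $\|\Psi(z)\|\le1$.

By the maximum principle, $\|\Psi(\tau)\|\le1$. Take $Q$ to be the real part of a nearest polynomial to $T_\tau P$.
\end{proof}

\subsubsection{Noise Removes Negative Eigenvalues}

Consider functions $F$ on Gaussian space with values in the symmetric $n\times n$ matrices. Write $\langle F,F'\rangle=\E\tr(FF')$ and $\|F\|_p=(\E\|F\|^p)^{1/p}$. Let $F=F_+-F_-$ be the pointwise decomposition into positive and negative parts, and put $\nu(F)=\E\tr F_-$.

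Call $F\in L^2$ \emph{$d$-positive} if $\langle Q,F\rangle\ge0$ for every matrix polynomial $Q$ of degree at most $2d$ that is positive semidefinite at every point. The semigroup preserves this class of polynomials, so it preserves $d$-positivity.

\begin{lem}\label{lem:pos}
If $F$ is $d$-positive with $d=3J^3$, then $\nu(T_1F)\le4n^22^{-J}\|F\|_2$.
\end{lem}

\begin{proof}
Let $\tau=1/J$. Let $P(g)$ be the projector onto the negative eigenspace of $T_\tau F(g)$, and put $R=T_\tau P$. Then $0\preceq R\preceq I$, and self-adjointness gives
\[
\langle R,F\rangle=\langle P,T_\tau F\rangle=-\nu(T_\tau F).
\]
Since $2R-I\preceq R^2\preceq2R$,
\begin{equation}\label{eq:half}
\langle R^2,F\rangle\le\langle2R,F_+\rangle-\langle2R-I,F_-\rangle=\nu(F)-2\nu(T_\tau F).
\end{equation}

Apply Lemma~\ref{lem:approx} to each entry of $P$. This gives a symmetric matrix polynomial $Q$ of degree at most $d$ such that $E=R-Q$ has $\|E\|_4\le ne^{-J}$. Since $R^2-Q^2=RE+ER-E^2$,
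\[
\|R^2-Q^2\|_2\le2\|E\|_2+\|E\|_4^2\le3n^2e^{-J}.
\]
By $d$-positivity, $\langle Q^2,F\rangle\ge0$. Combining this with \eqref{eq:half} gives
\[
\nu(T_\tau F)\le\tfrac12\nu(F)+\tfrac32n^2e^{-J}\|F\|_2 .
\]

The function $T_\tau F$ is again $d$-positive, with no larger norm. Iterating $J$ times gives $\nu(T_1F)\le2^{-J}\nu(F)+3n^2e^{-J}\|F\|_2$. Finally, $\nu(F)\le\sqrt n\,\|F\|_2$.
\end{proof}

\subsubsection{Normalizing the Lift}

Homogenize \eqref{eq:lift}. For $\omega=(z,x,y)$, let $M(\omega)$ be block diagonal with blocks $z$ and $zM_0+\sum_i x_iM_i+\sum_j y_jM'_j$. For each value of $X$, fix $\omega_X=(1,X,y_X)$ with $M(\omega_X)\succeq0$. Let $\mathcal V$ be the span of these finitely many vectors.

Restrict all matrices to the sum of the ranges of the $M(\omega_X)$, a space of dimension $n\le s+1$. Let $\bar\omega=(1,\bar x,\bar y)$ maximize $\log\det M(\omega)$ over the convex hull of the $\omega_X$. The maximum is finite, and first-order optimality gives $\tr(M(\bar\omega)^{-1}M(\omega_X))\le n$. After a congruence we may therefore assume
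\[
M(\bar\omega)=I,\qquad \tr M(\omega_X)\le n .
\]
For $\omega\in\mathcal V$, neither operation changes whether $M(\omega)\succeq0$. For such $\omega$ and every $g$,
\begin{equation}\label{eq:feas}
M(\omega)\succeq0\quad\Longrightarrow\quad\langle g,x\rangle\le z\,h_K(g).
\end{equation}
Indeed, if $z>0$ then $x/z\in K$. If $z=0$, add a vanishing positive multiple of $\bar\omega$.

\subsubsection{Constructing a Feasible Point}

Let $d=3J^3$. Let $\omega_0(g)$ be the $\mathcal V$-valued polynomial of degree at most $2d$ such that
\[
\E[p(G)\,\omega_0(G)]=\E[(T_1p)(G')\,\omega_X]\qquad\text{whenever }\deg p\le2d .
\]
Put $F=M(\omega_0)$. For every matrix polynomial $Q$ of degree at most $2d$,
\[
\langle Q,F\rangle=\E\tr\big((T_1Q)(G')\,M(\omega_X)\big).
\]
The right side is nonnegative when $Q$ is pointwise positive semidefinite. So $F$ is $d$-positive.

To bound its norm, take $Q=F$. The scalar polynomial $g\mapsto\|T_1F(g)\|^2$ has degree at most $4d=12J^3$. Its $L^2$ norm is at most $\sum_{k,l}\|T_1F_{kl}\|_4^2\le\|F\|_2^2$, by hypercontractivity. Quietness gives
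\[
\|F\|_2^2\le n\,\big(\E\|T_1F(G')\|^2\big)^{1/2}\le n\sqrt\kappa\,\|F\|_2 .
\]
Thus $\|F\|_2\le n\sqrt\kappa$.

Write $T_1\omega_0(g)=(z(g),x(g),y(g))$ and $u(g)=\tr(T_1F(g))_-$. The vector $T_1\omega_0(g)+u(g)\bar\omega$ lies in $\mathcal V$, and its matrix $T_1F(g)+u(g)I$ is positive semidefinite. By \eqref{eq:feas},
\begin{equation}\label{eq:final}
\langle g,x(g)\rangle\le z(g)h_K(g)+2\rho\,u(g)\|g\| .
\end{equation}
We take Gaussian expectations of the three terms.

First, testing $\omega_0$ against linear polynomials gives $\E\langle G,x(G)\rangle=e^{-2}\E\langle G',X\rangle$.

Second, $\E[p(G)z(G)]=\E(T_2p)(G')$ whenever $\deg p\le2d$. So $\E z=1$ and $\|z\|_2\le\kappa$. The function $h_K$ is $\rho$-Lipschitz, so its variance is at most $\rho^2$. Hence $\E[zh_K]\le w(K)+\kappa\rho$.

Third, Lemma~\ref{lem:pos} gives $\|u\|_1\le4n^3\sqrt\kappa\,2^{-J}$. Also $\|u\|_2\le\sqrt n\,\|F\|_2\le n^{3/2}\sqrt\kappa$. By H\"older's inequality and the choice of $J$,
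\[
\big(\E[u(G)\|G\|]\big)^2\le\|u\|_1\|u\|_2\big(\E\|G\|^4\big)^{1/2}\le7n^5N\kappa\,2^{-J}\le\kappa/4 .
\]
So the last term of \eqref{eq:final} has mean at most $\rho\sqrt\kappa\le\kappa\rho$.

Together these give $e^{-2}\E\langle G',X\rangle\le w(K)+2\kappa\rho$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{SJHG} A. Soni, S. Jain, J. Haupt and S. Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, 2016. arXiv:1411.0282.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Ann. Statist.}, 2011.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{ROV} E. Richard, G. Obozinski and J.-P. Vert, ``Tight convex relaxations for sparse matrix factorization,'' arXiv:1407.5158, 2014.
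\bibitem{BMP} F. Bach, J. Mairal and J. Ponce, ``Convex sparse matrix factorizations,'' arXiv:0812.1869, 2008.
\bibitem{HM} E. Hazan and T. Ma, ``A non-generative framework and convex relaxations for unsupervised learning,'' arXiv:1610.01132, 2016.
\bibitem{SH} A. Sambasivan and J. Haupt, ``Minimax lower bounds for noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{NSH} T. Nguyen, A. Soni and C. Hegde, ``On learning sparsely used dictionaries from incomplete samples,'' arXiv:1804.09217, 2018.
\bibitem{Even} B. Even, ``Clustering Gaussian mixtures with missing data: Computational and statistical thresholds,'' arXiv:2612.03565, 2026.
\bibitem{OJFEH} S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{MHWG} C. Mu, B. Huang, J. Wright and D. Goldfarb, ``Square deal: Lower bounds and improved relaxations for tensor recovery,'' \emph{ICML}, 2014.
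\bibitem{ZWJ} Y. Zhang, M. Wainwright and M. Jordan, ``Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators,'' \emph{Electron. J. Statist.}, 2017.
\bibitem{TGV} Y. Traonmilin, R. Gribonval and S. Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' arXiv:2112.03540, 2021.
\bibitem{CJ} V. Chandrasekaran and M. Jordan, ``Computational and statistical tradeoffs via convex relaxation,'' \emph{Proc. Natl. Acad. Sci.}, 2013.
\bibitem{BM} B. Barak and A. Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' \emph{COLT}, 2016.
\bibitem{LRS} J. Lee, P. Raghavendra and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' \emph{STOC}, 2015.
\bibitem{BCR} J. Brown-Cohen and P. Raghavendra, ``Extended formulation lower bounds for refuting random CSPs,'' \emph{SODA}, 2020.
\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' \emph{FOCS}, 2016.
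\bibitem{PR} A. Potechin and G. Rajendran, ``Machinery for proving sum-of-squares lower bounds on certification problems,'' arXiv:2011.04253, 2020.
\bibitem{HKPRSS} S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, ``The power of sum-of-squares for detecting hidden structures,'' \emph{FOCS}, 2017.
\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{BKW} A. Bandeira, D. Kunisky and A. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' \emph{ITCS}, 2020.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer, ``Sum of squares lower bounds for refuting any CSP,'' \emph{STOC}, 2017.
\bibitem{BDP} J. Bri\"et, D. Dadush and S. Pokutta, ``On the existence of 0/1 polytopes with high semidefinite extension complexity,'' \emph{Math. Program.}, 2015.
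\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Epp} J. Epperson, ``The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel,'' \emph{J. Funct. Anal.}, 1989.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{ABI} N. Alon, L. Babai and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, 1986.
\bibitem{Tropp} J. Tropp, ``The expected norm of a sum of independent random matrices: An elementary approach,'' \emph{High Dimensional Probability VII}, 2016.
\bibitem{MN} M. Mendel and A. Naor, ``Nonlinear spectral calculus and super-expanders,'' \emph{Publ. Math. IH\'ES}, 2014.
\end{thebibliography}
\end{document}
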